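# Bounding the Value of Foresight in Junction Platooning: A Prophet Inequality for Renewal Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coordinator that forms platoons at a highway junction assigns each vehicle a speed before later arrivals are known. For renewal arrivals, Xiong, Sha and Jin showed that a threshold policy is optimal. In this paper, we ask how much any scheme, even one that knows all arrival times, can improve on that policy. We keep their setting of one junction, identical vehicles, i.i.d. headways, a convex cost of changing speed, and a fixed bonus for each follower. Cost is measured from the ideal in which every vehicle earns the bonus at its cheapest speed.

We prove that, for every headway distribution and discount factor, foresight saves less than 0.37 of the bonus per vehicle, and the threshold policy costs less than 2.18 times the clairvoyant optimum. Examples with a short coordinating zone and little or no discounting show that these constants cannot be lowered to 0.33 and 1.77. Two further results, both for undiscounted cost, are exact. In the short-zone limit, the worst headway distribution is a uniform distribution plus an atom at zero. Under Poisson arrivals and symmetric costs, foresight at most doubles the savings, and the factor two is sharp.

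## 1 Introduction

Connected vehicles save fuel when they travel in platoons, but they must change speed in order to meet. A junction coordinator weighs these two effects using what it knows about approaching traffic. More can be learned by installing upstream detectors or by collecting trip plans from carriers. Both are expensive, so an operator needs to know what such information can be worth.

In this paper, we study this question in the model of Xiong, Sha and Jin [1]. Each vehicle receives a speed when it enters a coordinating zone, and it earns a fuel bonus if it reaches the junction together with an earlier vehicle. They proved that a threshold policy solves the resulting Markov decision process (MDP) for general renewal arrivals and concave rewards. We compare this policy with a *clairvoyant* coordinator that knows every arrival time. A comparison of this kind is known as a prophet inequality [2].

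Much of the platooning literature assumes that trips are known in advance; see the survey [3] and the single-route problem of Boysen et al. [4]. Johansson et al. [5] compared a hub release rule with a non-causal rule by simulation. Mathematically, the MDP of [1] is an inventory problem with an optimal $(s,S)$ policy [6, 7], and its clairvoyant version is a lot-sizing problem in the sense of Wagner and Whitin [8].

The closest guarantees concern TCP acknowledgment, where requests wait at a linear cost and their service time need not be fixed on arrival. Karlin et al. [9] obtained the randomized competitive ratio $e/(e-1)$ for arbitrary arrivals. Mari et al. [10] gave constant guarantees for simple schedules under Poisson arrivals. Lu et al. [11] improved these and found the optimal ratio for Poisson TCP acknowledgment, about 1.409. Their worst instance carries over to the junction model, where it gives that ratio and a gap of about 0.29 of the bonus. Christou et al. [12] studied lookahead for a batch server under adversarial and Poisson arrivals. We know of no earlier guarantee against the clairvoyant optimum that covers commitment on arrival, general renewal traffic and general convex costs.

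Our main result is a lower bound on the clairvoyant cost $\sigma$ in terms of the cost $\rho$ of the threshold policy alone (Theorem 1). Both are costs per vehicle in units of the bonus. Combined with our examples (Theorem 3), it gives

$$0.33<\sup(\rho-\sigma)<0.37,\qquad 1.77<\sup\frac{\rho}{\sigma}<2.18,$$

where the suprema run over headway distributions, convex costs and discount factors. The examples use the fuel and time cost of [1], a short coordinating zone, and a discount factor equal or close to one. Since $1.77>e/(e-1)$, committing on arrival can cost more under known i.i.d. traffic than deciding later costs against an adversary. We do not close the two remaining gaps.

For undiscounted cost we also solve two special cases. In the short-zone limit, we identify the worst headway distribution for every value of $\rho$ (Theorem 2). Under Poisson arrivals, we find the sharp factor by which foresight can multiply the savings, given a bound on the asymmetry of the cost (Theorem 4).

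Section 2 sets up the model. Section 3 proves the general bound, and Section 4 gives the examples and exact results. Section 5 evaluates the bounds at the parameters of [1], and Section 6 concludes.

## 2 Modeling and Formulation

In this section, we normalize the model of [1] and define the two costs to be compared.

### 2.1 Modeling

Let $T_k$ be the time at which vehicle $k=1,2,\dots$ would reach the junction at its individually cheapest speed. The headways $T_{k+1}-T_k$ are i.i.d. with distribution function $F$ on $[0,\infty)$, where $F(0)<1$.

A *schedule* assigns passage times $P_k$. Vehicles with the same passage time form a platoon, and the one with the least index *leads* it. Vehicle $k$ incurs the cost

$$Z_k=h(T_k-P_k)+\mathbf 1\{k\text{ leads}\}.$$

**Assumption 1.** The function $h:\mathbb R\to[0,\infty]$ is convex and lower semicontinuous, $h(0)=0$, and $h(a)\to\infty$ as $|a|\to\infty$.

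This assumption is in force throughout. For $y\ge0$ we write

$$\{a:h(a)\le y\}=[-A(y),B(y)].$$

The functions $A$ and $B$ are finite, nonnegative, nondecreasing and concave.

In [1], a time reduction $a$ earns a concave reward $H(a)$, plus a bonus $g$ for merging. Let $a^*$ maximize $H$, and put $h(a)=(H(a^*)-H(a^*+a))/g$, with $h=\infty$ at infeasible actions. Then Assumption 1 holds, and vehicle $k$ earns $H(a^*)+g(1-Z_k)$. Thus $1-Z_k$ is its saving over driving alone.

The specific cost in [1] of crossing a zone of length $D_1$ in time $\tau$ is $w_1\tau+w_2\alpha D_1^3/\tau^2$, up to a constant. It is least at $\tau^*=D_1(2w_2\alpha/w_1)^{1/3}$. Measure time in units of $g/w_1$ and set $\varepsilon=w_1\tau^*/g$. The cost becomes

$$h_\varepsilon(a)=-a+\frac{\varepsilon^3}{2(\varepsilon-a)^2}-\frac\varepsilon2\qquad(a<\varepsilon),$$

with $h_\varepsilon=\infty$ elsewhere. Its *short-zone limit* is $h_0(a)=-a$ for $a\le0$ and $h_0(a)=\infty$ for $a>0$.

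### 2.2 Online and clairvoyant coordination

Fix a discount factor $\gamma\in(0,1]$ and let $W_N=\sum_{k\le N}\gamma^{k-1}$. A policy is *online* if $P_k$ depends only on $T_1,\dots,T_k$ and on independent randomness. Define

$$\rho=\inf_{\text{online}}\ \limsup_{N\to\infty}\frac1{W_N}\mathbb E\sum_{k\le N}\gamma^{k-1}Z_k,
\qquad
\sigma=\liminf_{N\to\infty}\frac1{W_N}\mathbb E\inf_{P_1,\dots,P_N}\sum_{k\le N}\gamma^{k-1}Z_k .$$

We write $\rho(h,F)$ and $\sigma(h,F)$ when the instance varies. Both definitions permit overtaking, which [1] excludes.

**Problem 1.** Given the online cost $\rho$, how small can the clairvoyant cost $\sigma$ be?

The *threshold policy* $(c,\theta)$, with $c\le\theta$, sets $P_k=P_{k-1}$ if $k>1$ and $T_k-P_{k-1}\le\theta$. Otherwise it sets $P_k=T_k-c$. It never overtakes.

Let $S_j$ be the sum of $j$ headways, with $S_0=0$. The discounted renewal function

$$U(x)=\sum_{j\ge0}\gamma^j\,\mathbb P(S_j\le x)$$

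is finite, and $U(0)\ge1$. We also write $U$ for the associated measure. For $r\ge0$, put

$$\varphi_r=(r-h)^+,\qquad J_r(c)=\int\varphi_r(c+x)\,U(dx),\qquad \Phi(r)=\sup_{c\in\mathbb R}J_r(c).$$

The next statement is a form of the classical renewal characterization of $(s,S)$ policies [6, 7]. We include a proof that covers overtaking.

**Proposition 1.** *The cost $\rho$ lies in $(0,1]$ and is the unique solution of $\Phi(\rho)=1$. It is attained by a threshold policy.*

*Proof.* Let $I_r=[-A(r),B(r)]$. To the right of $I_r$ we have $J_r=0$. For $c<-A(r)$, stop the walk $c+S_j$ when it first reaches $[-A(r),\infty)$. The strong Markov property gives $J_r(c)\le\sup_{I_r}J_r$. By Fatou's lemma, $J_r$ is upper semicontinuous, so

$$\Phi(r)=\max_{c\in I_r}J_r(c).\tag{1}$$

The function $\Phi$ is convex, and $r\le\Phi(r)\le rU(A(r)+B(r))$. Hence $\Phi(r)=1$ has a unique root $r$, which lies in $(0,1]$.

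Every schedule satisfies

$$\sum_{k\le N}\gamma^{k-1}(r-Z_k)\le\sum_{i\le N}\gamma^{i-1}\mathbf 1\{i\text{ leads}\}\Big(\sum_{j\ge0}\gamma^j\varphi_r(T_{i+j}-P_i)-1\Big).\tag{2}$$

Under an online policy, the bracket has conditional mean $J_r(T_i-P_i)-1\le0$ given the history up to vehicle $i$. Therefore $\rho\ge r$.

Now take a maximizer $c$ in (1) and $\theta=B(r)$. Under this threshold policy, the right side of (2) has mean zero. It exceeds the left side by $\sum_{k>N}\gamma^{k-1}\varphi_r(T_k-P_N)$, whose mean is $\gamma^N\mathbb EJ_r(T_{N+1}-P_N)\le\gamma^N$. Since $\gamma^N/W_N\to0$, the policy has cost $r$. ∎

In particular, $\rho$ is the cost of the optimal policy of [1] when the first vehicle has no predecessor.

## 3 Lower Bound under General Arrival Processes

In this section, we bound the cost of every schedule from below. For $r\in(0,1]$, write $1/r=m+\beta$ with $m$ an integer and $0\le\beta<1$, and set

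$$Q_r(u)=\Big(1-\frac1u\Big)^m\Big(1-\frac\beta u\Big),\qquad u\ge1 .$$

**Theorem 1.** *Under Assumption 1, for every headway distribution $F$ and every $\gamma\in(0,1]$,*

$$\sigma\ \ge\ \rho\int_0^1\big[1-Q_\rho(e^t/\rho)\big]\,dt.\tag{3}$$

*Consequently, $\rho-\sigma\le0.3695$ and $\rho\le2.175\,\sigma$.*

The theorem limits what any forecast or upstream sensor can add to the threshold policy. For instance, if online coordination saves nothing, so that $\rho=1$, then (3) says that no scheme saves more than $1/e$ of the bonus per vehicle.

The difficulty is that a clairvoyant coordinator places its platoons where traffic happens to be dense. We first bound its cost through the renewal function by selecting well-separated vehicles. We then show that an online cost of $\rho$ limits the growth of the renewal function. Finally, we combine the two estimates.

### 3.1 Cost of an arbitrary schedule

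**Proposition 2.** *Let $r\in(0,1]$, and let $y,z$ be independent and uniform on $[0,r]$. Then*

$$\sigma\ge r\,\mathbb E_{y,z}\Big[1-Q_r\big(U(A(y)+B(z))\big)\Big].$$

The proof amounts to constructing a dual solution of a facility location program, as in [13]. Integration over a family of greedy rules also appears in [9].

Fix $\ell\ge0$, and define disjoint sets of vehicles $R_1,R_2,\dots$ in turn. To form $R_i$, scan the vehicles outside $R_1\cup\dots\cup R_{i-1}$ in index order. Accept vehicle $k$ unless some $k'$ already accepted into $R_i$ has $T_k-T_{k'}\le\ell$. Let $R(n,\ell)=R_1\cup\dots\cup R_n$.

**Lemma 1.** *At most $n$ vehicles of $R(n,\ell)$ have $T_k$ in any given interval of length $\ell$. Moreover, for every $N$,*

$$\frac1{W_N}\mathbb E\sum_{k\le N}\gamma^{k-1}\mathbf 1\{k\in R(n,\ell)\}\ \ge\ 1-\Big(1-\frac1{U(\ell)}\Big)^n .$$

*Proof.* Members of one $R_i$ are more than $\ell$ apart, which gives the first claim.

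Let $q_i=W_N^{-1}\mathbb E\sum_{k\le N}\gamma^{k-1}\mathbf 1\{k\notin R(i,\ell)\}$, so that $q_0=1$. Each $k\notin R(i-1,\ell)$ has some $k'\in R_i$ with $k'\le k$ and $T_k-T_{k'}\le\ell$. The event $\{k'\in R_i\}$ depends only on $T_1,\dots,T_{k'}$, so it is independent of later headways. Hence

$$q_{i-1}\le\frac1{W_N}\mathbb E\sum_{k'\le N}\gamma^{k'-1}\mathbf 1\{k'\in R_i\}\sum_{j\ge0}\gamma^j\mathbf 1\{T_{k'+j}-T_{k'}\le\ell\}=(q_{i-1}-q_i)\,U(\ell).$$

Thus $q_i\le(1-1/U(\ell))\,q_{i-1}$. ∎

*Proof of Proposition 2.* Fix the arrivals and any schedule of $N$ vehicles. Put $a_k=T_k-P_k$ and $\ell=A(y)+B(z)$.

Within one platoon, the vehicles with $-A(y)\le a_k\le B(z)$ have their times $T_k$ in an interval of length $\ell$. At most $n$ of them belong to $R(n,\ell)$, and none has a larger discount weight than the leader. Therefore

$$\sum_{k\le N}\gamma^{k-1}\mathbf 1\{k\in R(n,\ell)\}\le\sum_{k\le N}\gamma^{k-1}\Big[n\mathbf 1\{k\text{ leads}\}+\mathbf 1\{a_k<-A(y)\}+\mathbf 1\{a_k>B(z)\}\Big].$$

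Average over $y$ and $z$, and over an independent $n\in\{m,m+1\}$ of mean $1/r$. The event $a_k<-A(y)$ requires $a_k<0$ and $y<h(a_k)$. The event $a_k>B(z)$ requires $a_k>0$ and $z<h(a_k)$. So the bracket has average at most $Z_k/r$.

The left side does not depend on the schedule. We may therefore take the infimum over schedules and then the expectation over arrivals. Lemma 1 and the identity $\mathbb E_n(1-1/u)^n=Q_r(u)$ complete the proof. ∎

### 3.2 Growth of the renewal function

**Proposition 3.** *For $0\le y\le\rho$,*

$$\bar U(y):=\frac1\rho\int_0^\rho U(A(y)+B(z))\,dz\ \le\ \frac{e^{y/\rho}}{\rho}.$$

*Proof.* We have $\varphi_\rho(a)=\int_0^\rho\mathbf 1\{-A(z)\le a\le B(z)\}\,dz$. Proposition 1 then gives

$$1\ge J_\rho(-A(y))=\int_0^\rho U\big([A(y)-A(z),\,A(y)+B(z)]\big)\,dz .$$

For $z\ge y$, the integrand equals $U(A(y)+B(z))$. For $z<y$, it falls short of this value by at most $U(A(y)-A(z))$. A nonnegative concave function on $[0,\infty)$ is subadditive, so

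$$U(A(y)-A(z))\le U(A(y-z))\le\bar U(y-z).$$

It follows that $\rho\,\bar U(y)\le1+\int_0^y\bar U(s)\,ds$. Since $\bar U$ is bounded on $[0,\rho]$, Gronwall's inequality gives the claim. ∎

### 3.3 The general bound

Proposition 3 controls only an average over $z$, and $Q_r$ need not be concave. The next lemma replaces Jensen's inequality.

**Lemma 2.** *If $u_0>1/r$, then $Q_r(u)\le Q_r(u_0)+Q_r'(u_0)(u-u_0)$ for all $u\ge1$.*

*Proof.* Write $Q=Q_r$ and $p(x)=x(1-x)^m(1-\beta x)$. Then $Q(u)=u\,p(1/u)$ and $Q''(u)=u^{-3}p''(1/u)$.

All roots of $p$ are real, and exactly one is less than $1$. By interlacing, $p''$ has at most one root less than $1$, counted with multiplicity. Also $p''(0)<0$. Hence there is $u_1\ge1$ such that $Q''>0$ on $(1,u_1)$ and $Q''<0$ on $(u_1,\infty)$.

Next,

$$\frac{(u_0-1)Q'(u_0)}{Q(u_0)}=\frac m{u_0}+\frac{\beta(u_0-1)}{u_0(u_0-\beta)}\le\frac{m+\beta}{u_0}<1 .$$

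So the tangent at $u_0$ is positive at $u=1$, whereas $Q(1)=0$. A tangent taken in the convex part could not have this property, and thus $u_0>u_1$. By concavity, the tangent dominates $Q$ on $[u_1,\infty)$. It dominates $Q$ at both ends of $[1,u_1]$, and hence on that interval by convexity. ∎

*Proof of Theorem 1.* Fix $y=\rho t$ with $0<t\le1$. Apply Lemma 2 with $r=\rho$ and $u_0=e^t/\rho$. Since $Q_\rho'\ge0$, Proposition 3 yields

$$\mathbb E_z\,Q_\rho\big(U(A(y)+B(z))\big)\le Q_\rho(u_0)+Q_\rho'(u_0)\big(\bar U(y)-u_0\big)\le Q_\rho(u_0).$$

Proposition 2 with $r=\rho$ now gives (3).

For the ratio, $1-x\le e^{-x}$ implies $Q_\rho(e^t/\rho)\le\exp(-e^{-t})$. Therefore

$$\frac\sigma\rho\ge\int_0^1\big(1-e^{-e^{-t}}\big)\,dt=\sum_{j\ge1}(-1)^{j-1}\frac{1-e^{-j}}{j\cdot j!}>0.4599>\frac1{2.175},$$

where six terms of the alternating series suffice.

For the difference, this already gives $\rho-\sigma<0.28$ when $\rho\le1/2$. When $\rho>1/2$, we have $m=1$ and $Q_\rho(e^t/\rho)=(1-\rho e^{-t})(1-(1-\rho)e^{-t})$. Put $d=1-\rho$ and use $(1-d)^2\le1-3d/2$. Then (3) gives

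$$\rho-\sigma\le\frac\rho e+\frac{1-e^{-2}}2\,\rho^2(1-\rho)\le\frac1e+d\,(0.0645-0.648\,d)\le0.3695 .\qquad∎$$

**Remark 1.** No constant ratio holds if the headways are independent but not identically distributed. The following example adapts the multiscale idea of Fotakis [14].

Take $h=h_0$, $\gamma=1$ and $M\ge2$ groups, where group $i$ has $n_i=M^{5i}$ simultaneous vehicles. Let the headway after group $i$ be uniform on $[0,1/(Mn_i)]$. A single platoon then has total cost at most $3$.

If an online policy pays less than $M$, then some group $i\ge2$ contains no leader, and one of its vehicles waits less than $M/n_i$. That group must arrive within $M/n_i$ before one of at most $M$ passage times fixed earlier. For each $i$, this has probability at most $M\cdot(M/n_i)\cdot Mn_{i-1}=M^{-2}$. The expected online cost is therefore at least $M-1$.

## 4 Worst-Case Arrival Processes

In this section, we show that Theorem 1 leaves little room for improvement. We identify the worst headways for a short zone (Section 4.1), construct clairvoyant schedules for them (Section 4.2), and then turn to Poisson arrivals (Section 4.3).

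We will use the inequalities $h_0(a-\varepsilon)-3\varepsilon/2\le h_\varepsilon(a)\le h_0(a)$. Delaying every passage by $\varepsilon$ preserves the platoons and keeps an online policy online. Hence, for all $F$ and $\gamma$,

$$0\le\rho(h_0,F)-\rho(h_\varepsilon,F)\le\tfrac32\varepsilon,\qquad 0\le\sigma(h_0,F)-\sigma(h_\varepsilon,F)\le\tfrac32\varepsilon .\tag{4}$$

### 4.1 The extremal headway distribution

For $r\in(0,1]$, let $F_r(x)=\min\{1,\,1-r+x\}$ for $x\ge0$. Such a headway is zero with probability $1-r$ and is otherwise uniform on $[0,r]$.

**Theorem 2.** *Let $\gamma=1$ and $\Gamma(r)=\sigma(h_0,F_r)$. Then $\rho(h_0,F_r)=r$, and*

$$\min\{\sigma(h_0,F):\ \rho(h_0,F)\ge r\}=\Gamma(r).$$

*For the cost $h_\varepsilon$, every $F$ satisfies $\sigma\ge\Gamma(\rho)-3\varepsilon/2$.*

Thus $\Gamma$ is the exact answer to Problem 1 for undiscounted cost in the short-zone limit. Under $F_r$, an online coordinator is indifferent among all leader delays in $[0,r]$.

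*Proof.* Write $\bar F=1-F$. For $h=h_0$ and $u\ge0$, we have $\varphi_r(-u)=(r-u)^+=\bar F_r(u)$. Therefore

$$J_r(-u)=(\bar F_r*U)(u):=\int_{[0,u]}\bar F_r(u-x)\,U(dx).$$

Every $F$ and its own renewal function satisfy

$$(\bar F*U)(u)=\sum_{j\ge0}\mathbb P(S_j\le u<S_{j+1})=1.$$

For $F=F_r$, this gives $\Phi(r)=1$, so $\rho(h_0,F_r)=r$.

Now suppose that $\rho(h_0,F)\ge r$. Then $\Phi(r)\le1$, which means $\bar F_r*U\le1$. Commuting the convolutions, we obtain for all $t\ge0$

$$\int_0^t\bar F_r=\int_0^t\bar F_r(t-u)\,(\bar F*U)(u)\,du=\int_0^t\bar F(t-u)\,(\bar F_r*U)(u)\,du\le\int_0^t\bar F .$$

Equivalently, headways $X^*\sim F_r$ and $X\sim F$ satisfy

$$\mathbb E\min(X^*,t)\le\mathbb E\min(X,t).\tag{5}$$

The optimal cost of $N$ vehicles is the minimum, over partitions into platoons $\Pi$, of

$$\sum_\Pi\Big[1+\sum_{k\in\Pi}\big(T_{\max\Pi}-T_k\big)\Big].$$

As a function of any one headway $x$, this minimum is piecewise linear, concave, nondecreasing and at most $N$. It is therefore a constant plus a nonnegative combination of functions $\min(x,t)$.

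Replace the headways one at a time by independent samples from $F_r$. By (5), no replacement increases the expected optimal cost. Hence $\sigma(h_0,F)\ge\Gamma(r)$. The last claim follows from (4) with $r=\rho(h_\varepsilon,F)$. ∎

### 4.2 Clairvoyant schedules

**Theorem 3.** *There are $\varepsilon_0>0$, $\gamma_0<1$ and two headway densities with the following property. For $h=h_\varepsilon$ with $0\le\varepsilon\le\varepsilon_0$, and for $\gamma_0\le\gamma\le1$, the first density gives $\rho-\sigma>0.33$ and the second gives $\rho>1.77\,\sigma$. The first density is uniform on $[0,1]$.*

*Proof.* We begin with $h=h_0$ and $\gamma=1$. Given numbers $b_1,b_2,\dots$, let a platoon of $n$ vehicles absorb the next vehicle if the next headway is less than $b_n$, and close it otherwise. Each platoon passes at the time $T_k$ of its last member.

A platoon reaches size $n$ with probability $\pi_n=\prod_{i<n}\mathbb P(X<b_i)$. Absorbing the headway after its $n$th member delays $n$ vehicles. By the renewal-reward theorem, the average cost of this rule is

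$$C=\frac{1+\sum_{n\ge1}\pi_n\,n\,\mathbb E[X\mathbf 1\{X<b_n\}]}{\sum_{n\ge1}\pi_n}\ \ge\ \sigma.\tag{6}$$

*(i) The difference.* Take $F=F_1$, so that $\rho=1$, and take $(b_1,\dots,b_5)=(\frac45,\frac25,\frac14,\frac16,0)$. Then

$$C=\frac{1+\frac8{25}+\frac{16}{125}+\frac3{100}+\frac1{225}}{1+\frac45+\frac8{25}+\frac2{25}+\frac1{75}}=\frac{6671}{9960}<0.67 .$$

*(ii) The ratio.* Take $F=F_r$, so that $\rho=r$, and take $b_n=\delta/n$ with $\delta=3/4$. Here

$$\mathbb P(X<b_n)=1-(r-\delta/n)^+,\qquad \mathbb E[X\mathbf 1\{X<b_n\}]=\tfrac12\min(r,\delta/n)^2 .$$

As $r\to0$ with $nr\to w$, we have $\pi_n\to\pi(w)$, where $\pi(w)=1$ for $w\le\delta$ and $\pi(w)=(w/\delta)^\delta e^{\delta-w}$ for $w>\delta$. Factors with $ir\ge2\delta$ are at most $1-r/2$, so $\pi_n=O(e^{-nr/2})$ uniformly in $r$. The sums in (6) therefore converge as Riemann sums.

Put $I=\delta\int_\delta^\infty\pi(w)w^{-1}dw$. Since $\pi'=-(1-\delta/w)\pi$ for $w>\delta$, we have $\int_0^\infty\pi=\delta+1+I$. Thus

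$$\lim_{r\to0}\frac Cr=\frac{1+\frac12\int_0^\infty\pi(w)\,w\min(1,\delta/w)^2\,dw}{\int_0^\infty\pi(w)\,dw}=\frac{1+\delta^2/4+\delta I/2}{1+\delta+I}.$$

The last expression decreases in $I$. Jensen's inequality gives

$$I=\int_0^\infty(1+v/\delta)^{\delta-1}e^{-v}\,dv\ge(3/7)^{1/4}>0.8 .$$

The limit is thus less than $1.440625/2.55<1/1.77$. Fix $r$ with $r>1.77\,C$.

*(iii) Removing the atom.* In example (ii), add to each headway an independent variable uniform on $[0,\eta]$. The new distribution has a density. Its probabilities $\pi_n$ do not exceed the old ones, so its cost (6) tends to $C$ as $\eta\to0$ by dominated convergence.

Its renewal function satisfies $U_\eta\le U$ and $U_\eta\to U$ almost everywhere. For $0\le u\le r$, the new value of $J_r(-u)$ is

$$rU_\eta(u)-\int_0^uU_\eta\ \le\ 1+\int_0^r(U-U_\eta)=1+o(1).$$

By (1), the new $\Phi(r)$ is at most $1+o(1)$. Since $\Phi$ is convex and $\Phi(0)=0$, the new online cost is at least $r-o(1)$. The strict inequality survives for small $\eta$.

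*(iv) Discounting and positive zone length.* Lowering $\gamma$ decreases the measure $U$, so it cannot decrease $\rho$. By Abel's theorem, the discounted cost of each rule above tends to its average cost as $\gamma\to1$. Together with (4), this preserves both strict inequalities for $\gamma$ near $1$ and $\varepsilon$ near $0$. ∎

### 4.3 Sharp bound under Poisson arrivals

Example (i) shows that the ratio of *savings*, $(1-\sigma)/(1-\rho)$, has no universal bound. Under Poisson arrivals it is governed by how much cheaper it is to slow down than to speed up. Let $\bar A=\int_0^1A$ and $\bar B=\int_0^1B$.

**Theorem 4.** *Let $\gamma=1$, let arrivals be Poisson with any rate $\lambda$, and suppose that $\bar A\le\kappa\bar B$ with $\kappa\ge1$. Then*

$$1-\sigma\le(1+\kappa)(1-\rho).$$

*For each $\kappa$, the factor is best possible under Assumption 1. For symmetric $h$, the sharp factor is $2$.*

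*Proof.* Here $U(x)=1+\lambda x$. Proposition 2 with $r=1$ and Jensen's inequality give

$$\sigma\ge\frac1{1+\lambda(\bar A+\bar B)}.\tag{7}$$

Put $V=1-\rho$. Concavity of $B$ gives $1\ge J_\rho(0)=\rho+\lambda\int_0^\rho B\ge\rho+\lambda\rho^2\bar B$. Hence $\lambda(\bar A+\bar B)\le(1+\kappa)V/\rho^2$, and

$$1-\sigma\le\frac{(1+\kappa)V}{(1-V)^2+(1+\kappa)V}\le(1+\kappa)V .$$

For sharpness, let $h(a)=\lambda|a|$ on $[-\kappa,1]$ and $h=\infty$ elsewhere. Then $A\le\kappa B$, and $h$ is symmetric when $\kappa=1$. For $c\in I_\rho$,

$$J_\rho(c)\le\rho-\lambda|c|+\lambda\rho(1+|c|)\le\rho(1+\lambda),$$

so $1-\rho\le\lambda$.

A clairvoyant coordinator can group each leader with all arrivals in the next $1+\kappa$ time units. It delays the leader by $\kappa$ only if there is a follower. A platoon of size $n$ then saves at least $(n-1)(1-2\lambda\kappa)$, so

$$1-\sigma\ge(1-2\lambda\kappa)\,\frac{\lambda(1+\kappa)}{1+\lambda(1+\kappa)} .$$

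Letting $\lambda\to0$ proves sharpness. ∎

## 5 Numerical Results

In this section, we illustrate the bounds at the nominal parameters of [1], with a 1 km coordinating zone and a 30 km cruising zone. These give $g\approx0.84$ dollars, $\tau^*\approx44$ s and $\varepsilon\approx0.376$. We use stationary Poisson arrivals and $\gamma=1$ at two flows considered in [1]. The values are rounded evaluations of our formulas and play no part in the proofs.

By Proposition 1, the online cost solves

$$\max_c\Big\{\varphi_\rho(c)+\lambda\int_c^\infty\varphi_\rho\Big\}=1 .$$

A clairvoyant coordinator can run a threshold policy backward in time, since reversing the headways preserves their law. The cost of the best such policy solves the same equation with $\int_{-\infty}^c$ in place of $\int_c^\infty$. The last column of Table 1 uses the better of (3) and (7).

*Table 1: Savings per vehicle as a fraction of the bonus.*

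| Flow (veh/h) | Optimal online policy | Backward threshold policy | Upper limit for any schedule |
|---|---|---|---|
| 45 | 0.29 | 0.41 | 0.55 |
| 173 | 0.63 | 0.66 | 0.82 |

At the lower flow, this simple use of foresight raises the savings by about 40%. A substantial gain is therefore available well away from the short-zone limit.

## 6 Concluding Remarks

In this paper, we bounded the improvement that future information can bring to threshold coordination at one junction, with identical vehicles, renewal arrivals and convex costs. The largest possible gain lies between 0.33 and 0.37 of the bonus per vehicle, and the largest cost ratio lies between 1.77 and 2.18. For undiscounted cost, we also found the extremal headways in the short-zone limit and the sharp savings ratio under Poisson arrivals.

Two questions remain. First, we do not know whether the undiscounted bound $\sigma\ge\Gamma(\rho)$ holds for every convex cost. Our proof of Theorem 2 needs the clairvoyant cost to be concave in each headway, which can fail when $h$ is nonlinear. Second, we have no closed form for $\Gamma$, although it is the value of an explicit instance and is enclosed by (3) and (6).
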